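# Bilateral Constraints in Total Variation Deblurring of Binary Images: Error Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much the constraints $0\le u\le1$ improve total variation deblurring of binary images as the noise level $\delta$ tends to zero. Our upper bounds hold for Gaussian blur, and for any fully observed blur that transmits the lowest frequencies. Every semialgebraic shape is restored with $L^1$ error $O(\exp(-c\sqrt{\log(1/\delta)}))$, without source or separation conditions. For analytic blurs, this rate is optimal for the model, up to the value of $c$, at every planar polygon with a corner. If either bound is dropped or loosened, the worst-case error for such a polygon, and even for a checkerboard, is at least $c(\log(1/\delta))^{-4}$, whatever the regularization parameter. For piecewise $C^s$ shapes with non-degenerate boundaries, the constrained model attains the rate $(\log(1/\delta))^{-s+o(1)}$, whose exponent no method can improve when the blur is analytic. For a digitized semialgebraic shape with $n$ pixels per side and a Gaussian blur of fixed physical width, the constraints reduce the noise amplification from at least $e^{cn\log n}$ to $n^{O(\log n)}$.

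## 1 Introduction

Deblurring is severely ill-posed when the point spread function (PSF) is analytic, as it is for Gaussian and diffraction-limited blurs. Regularity assumptions on the image then typically give errors that decay like a power of $1/\log(1/\delta)$, where $\delta$ is the noise level.

Experiments suggest that bounds on the intensity can do much more. Krishnan, Pham and Yip [10] developed an active-set algorithm for the total variation (TV) model [16] with bilateral constraints. On a blurred checkerboard they obtained a PSNR of 19.18 dB without constraints, 20.33 dB with non-negativity, and 24.78 dB with both bounds, although the first two results had been clipped to the correct range. Gains from such bounds are also reported in [1, 5]. We ask how large the gain is, for which images it occurs, and why both bounds are needed.

### 1.1 The Constrained Total Variation Deblurring Model

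Let $\Omega=(0,1)^d$ with $d\ge2$, let $k\in L^2(\mathbb R^d)$ be a real PSF, and let $W\subset\mathbb R^d$ be a non-empty open observation window. Images are extended by zero outside $\Omega$, and $Ku=(k*u)|_W$. We write $\|\cdot\|$ for the norm of $L^2(W)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for norms on $\Omega$. The true image is the indicator $\chi_E$ of a set $E\subset\Omega$, and the data satisfy $\|f-K\chi_E\|\le\delta$. The model is

$$\min_{l\le u\le h}\ \tfrac12\|Ku-f\|^2+\beta\,\mathrm{TV}(u),\tag{1}$$

where TV is the isotropic total variation in $\Omega$, $\beta>0$, $-\infty\le l\le0$ and $1\le h\le\infty$. We call $(l,h)=(0,1)$ the *exact bounds*.

Upper estimates use the first of the following assumptions, and lower estimates use the second.

- **(A1)** Either $k$ is an isotropic Gaussian, or $W=\mathbb R^d$ and $|\hat k|$ is bounded away from zero near the origin.
- **(A2)** $e^{b|\xi|}\hat k(\xi)\in L^2(\mathbb R^d)$ for some $b>0$.

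Gaussian blur satisfies both. With $W=\mathbb R^d$, so does the Airy pattern, and (A1) holds for every integrable PSF with non-zero integral.

Define the stability modulus

$$\omega_E(\delta)=\sup\{\|u-\chi_E\|_1:\ 0\le u\le1,\ \|K(u-\chi_E)\|\le\delta\}.$$

Let $u$ solve (1) with exact bounds and $\beta\le\delta^2$, and put $\mathrm{Per}(E)=\mathrm{TV}(\chi_E)$. Comparing the objective at $u$ and at $\chi_E$ gives

$$\|u-\chi_E\|_1\le\omega_E\Big(\big(1+\sqrt{1+2\,\mathrm{Per}(E)}\big)\delta\Big).\tag{2}$$

Throughout, $\delta$ is sufficiently small, and

$$\Lambda=\log(1/\delta),\qquad \sigma=2\chi_E-1 .$$

The letters $c,C$ denote positive constants independent of $\delta,\beta,f$ and $u$.

### 1.2 Recovery of Binary Images

The known theory rests on dual certificates. If some function in the range of $K^*$ has the sign $\sigma$, then $\chi_E$ is the only image in $[0,1]$ that fits the exact data. Mao [12] used this to find the number of frequencies needed for binary signals in one dimension, and gave a necessary condition in two dimensions. Putinar [15] proved Hölder stability from finitely many moments for sets defined by a *single* polynomial inequality. As recalled there, these are the only sets that finitely many moments determine among all images in $[0,1]$. For convex bodies, Kousholt and Schulte [9] obtained a rate algebraic in the number of moments.

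Rates for variational regularization are known under source or structural conditions [4, 6, 18]. De Castro, Duval and Petit [7] treat TV and smooth shapes under a non-degenerate source condition. Holler and Wirth [8] obtain a Hölder rate for anisotropic TV and well-separated axis-parallel edges. Algebraic methods such as [11] use prior knowledge of the class of shapes, which (1) does not have.

For an analytic blur, the sign certificate fails to exist already for a square. An analytic function that changes sign across a side also changes sign across the continuation of that side. Text and most other binary images have such corners.

In this paper, we give rates that cover these images, together with lower bounds.

1. Under (A1), $\omega_E(\delta)\le Ce^{-c\sqrt\Lambda}$ for every semialgebraic set, and $\omega_E(\delta)\le\Lambda^{-s+o(1)}$ on a class of non-degenerate piecewise $C^s$ sets (Theorem 1). By (2), the single choice $\beta=\delta^2$ attains all these rates.
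2. Under (A1) and (A2), planar polygonal images fall into two classes. If every edge extends to a chord of $\Omega$ made of edges, as in a checkerboard, the rate is Hölder. Otherwise it is $e^{-\Theta(\sqrt\Lambda)}$ (Theorems 1 and 2).
3. Under (A2), if the bounds are not exact, the worst-case error is at least $c\Lambda^{-4}$ for every planar polygonal image with a vertex (Theorem 3).
4. Under (A2), no method improves the exponent $s$ in item 1 (Theorem 4).

Thus for the checkerboard of [10], the second bound turns a logarithmic rate into a Hölder rate. The checkerboard is exceptional, but every semialgebraic shape is restored faster than any power of $1/\Lambda$.

The upper bounds start from Newman's rational approximation [13], in the form used by Beigel, Reingold and Spielman [2] to represent Boolean functions by signs of polynomials. We add a damping factor that controls the polynomial wherever its sign may be wrong. The closest antecedent of Theorem 2 is Sherstov's degree bound for the intersection of two majority functions [17]. We need to bound the size of an analytic function rather than a degree, and we use a different argument.

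Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 treats pixel images and finitely many moments.

## 2 Main Results

### 2.1 The Moments of the Error

We first show that the data control the low-order moments of the error.

**Lemma 1** *Assume (A1). There is a continuous $g:\overline\Omega\to(0,1]$ such that, whenever $\|v\|_1\le1$ and $\|Kv\|\le\delta$, every polynomial $P$ of degree at most $N$, with $N\ge1$, satisfies*

$$\Big|\int_\Omega Pgv\Big|\le(CN)^N\|P\|_\infty\,\delta^{1/2}.$$

*Proof:* Set $F(y)=\int_\Omega e^{\lambda x\cdot y}g(x)v(x)\,dx$. For a Gaussian of variance $1/\lambda$, take $g(x)=e^{-\lambda|x|^2/2}$. Then $F$ is a constant multiple of $e^{\lambda|y|^2/2}Kv(y)$ on $W$. In the other case, take $\lambda=-i$ and $g=1$, so that $F=\hat v$. In both cases there is a fixed cube $B$ with $\|F\|_{L^2(B)}\le C\delta$.

Let $|T|_*$ be the sum of the moduli of the coefficients of a polynomial $T$. Expansion in Legendre polynomials shows that, for any fixed cube $B$ and $m\ge1$,

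$$|T|_*\le C^m\|T\|_{L^2(B)}\qquad(\deg T\le m).\tag{3}$$

The Taylor coefficients of $F$ are $\lambda^{|\alpha|}\mu_\alpha/\alpha!$, where $\mu_\alpha=\int x^\alpha gv$. Its Taylor polynomial of degree $m-1$ differs from it by at most $C^m/m!$ on $B$. Hence (3) gives a constant $C_0\ge2$ such that

$$|\mu_\alpha|\le|\alpha|!\,C_0^m(\delta+1/m!)\qquad(|\alpha|<m).$$

Take $m=\lfloor\Lambda/(2\log C_0)\rfloor$. For small $\delta$ we have $1/m!\le\delta$, and so $|\mu_\alpha|\le2|\alpha|!\,\delta^{1/2}$. This bound also holds for $|\alpha|\ge m$, because $|\mu_\alpha|\le1\le m!\,\delta$. Finally, apply (3) to $P$ on the cube $\Omega$. $\square$

### 2.2 The Approximate Certificate

Let $0\le u\le1$ and $v=\chi_E-u$. The two constraints together give $\sigma v=|v|\le1$. Suppose that $\sigma P\ge-1$ everywhere and $\sigma P\ge1$ outside a set $Z$. Then

$$|v|-Pv=(1-\sigma P)|v|\le2\chi_Z.\tag{4}$$

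If $P$ is a polynomial of degree at most $N$, multiplying by $g$ and using Lemma 1 gives

$$\omega_E(\delta)\le C|Z|+(CN)^N\|P\|_\infty\,\delta^{1/2}.\tag{5}$$

The polynomial need not approximate $\sigma$, since it may be very large wherever its sign is correct. This freedom lets us make $Z$ exponentially small in the degree.

**Proposition 1** *Let $q_1,\dots,q_r$ be polynomials of degree at most $D$ with $\|q_i\|_\infty\le1$, and put $q=q_1\cdots q_r$. Let $J,m\ge1$ be integers and $\varepsilon=2^{-J}$. Suppose that, for some $\Psi:\{\pm1\}^r\to\{\pm1\}$,*

$$\sigma=\Psi(\operatorname{sgn}q_1,\dots,\operatorname{sgn}q_r)\quad\text{wherever }\min_i|q_i|\ge\varepsilon .$$

*Then there is a polynomial $P$ with $\deg P\le2rD\,(r(J+1)+m)$ and $\|P\|_\infty\le4^{mJ}$ such that*

$$\sigma P\ge-1\ \text{ on }\Omega,\qquad\sigma P\ge1\ \text{ wherever }|q|\ge\varepsilon\,2^{4r^2J^2/m}.$$

*Proof:* Consider the Newman-type polynomial

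$$p(t)=\prod_{j=0}^J(1+2^jt)^{2r}.$$

We have $0\le p\le2^{r(J+1)(J+2)}\le2^{6rJ^2}$ on $[-1,1]$, and $p\ge1$ on $[0,1]$. If $\varepsilon\le t\le1$, then some $j\in\{0,\dots,J\}$ satisfies $1\le2^jt\le2$. The ratio $|1-2^jt|/(1+2^jt)$ is at most $1/3$ for this $j$ and at most $1$ for the others. Thus $p(-t)\le9^{-r}p(t)$.

Define

$$Q=\sum_{e\in\{\pm1\}^r}\Psi(e)\prod_{i=1}^rp(e_iq_i).$$

Then $\|Q\|_\infty\le M:=2^{7r^2J^2}$. Where $\min_i|q_i|\ge\varepsilon$, the term with $e_i=\operatorname{sgn}q_i$ dominates:

$$\sigma Q\ge\big(2-(1+9^{-r})^r\big)\prod_ip(|q_i|)\ge\tfrac12 .$$

Now put

$$P=\frac QM\Big(\frac q\varepsilon\Big)^{2m}.$$

The bounds on the degree and on $\|P\|_\infty$ are immediate. If some $|q_i|<\varepsilon$, then $|q|<\varepsilon$ and $|P|\le1$. At all other points, $\sigma P\ge(q/\varepsilon)^{2m}/(2M)\ge0$. Since $2M\le2^{8r^2J^2}$, this is at least $1$ when $|q|\ge\varepsilon2^{4r^2J^2/m}$. $\square$

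### 2.3 The Error Estimates

We say that $E$ is *generated* by $\varphi_1,\dots,\varphi_r$ if it is obtained from the sets $\{\varphi_i>0\}$ by unions, intersections and complements in $\Omega$. The semialgebraic sets are those generated by polynomials.

For $s\ge1$, let $\mathcal E_s(r,A)$ be the class of sets with $\mathrm{Per}(E)\le A$ that are generated by functions satisfying $\|\varphi_i\|_{C^s(\overline\Omega)}\le1$ and

$$|\{|\varphi_1\cdots\varphi_r|\le t\}|\le A\,t\,(\log(1/t))^A\qquad(0<t\le1/e).\tag{6}$$

In the plane, (6) holds for some $A$ if, in $\overline\Omega$, the curves $\varphi_i=0$ are regular, cross transversally and have no triple points.

**Theorem 1** *Assume (A1).*

*(a) If $E$ is generated by $r$ polynomials of degree at most $D$, then*

$$\omega_E(\delta)\le C\exp\big(-c\sqrt{\log(1/\delta)}\big).$$

*If $r=1$, then $\omega_E(\delta)\le C\delta^c$. The constants depend only on $K$, $r$ and $D$.*

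*(b) Uniformly for $E\in\mathcal E_s(r,A)$, we have $\omega_E(\delta)\le C\Lambda^{-s}(\log\Lambda)^{3s+A}$.*

*Proof:* (a) Discard zero polynomials and normalize $\|\varphi_i\|_\infty=1$. The Remez inequality of [3] gives $|\{|\varphi_i|\le t\}|\le4d\,t^{1/D}$.

Apply Proposition 1 with $q_i=\varphi_i$ and $m=8r^2J$. The exceptional set is $Z=\{|q|<\varepsilon^{1/2}\}$, and at each of its points some $|\varphi_i|<\varepsilon^{1/(2r)}$. Therefore

$$\deg P\le CJ,\qquad\|P\|_\infty\le e^{CJ^2},\qquad|Z|\le Ce^{-cJ}.\tag{7}$$

By (5), $\omega_E(\delta)\le Ce^{-cJ}+e^{CJ^2}\delta^{1/2}$. Choose $J=\lfloor c_1\sqrt\Lambda\rfloor$, with $c_1$ so small that the second term is at most $\delta^{1/4}$.

If $r=1$, use instead $P=\pm\delta^{-1/4}\varphi_1$ and $Z=\{|\varphi_1|<\delta^{1/4}\}$ in (5). If $E$ is empty or equal to $\Omega$, use $P=\sigma$.

(b) Let $D=\lfloor c_1\Lambda/(\log\Lambda)^3\rfloor$ with $0<c_1\le1$. By Jackson's theorem and a rescaling, there are polynomials $q_i$ of degree at most $D$ with $\|q_i\|_\infty\le1$ and $\|q_i-\varphi_i\|_\infty\le C_1D^{-s}$. Let $J$ be the largest integer with $\varepsilon=2^{-J}>C_1D^{-s}$. Then $J\le C\log\Lambda$, and $q_i$ has the sign of $\varphi_i$ wherever $|q_i|\ge\varepsilon$.

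Apply Proposition 1 with $m=4r^2J^2$. Now

$$Z=\{|q|<2\varepsilon\}\subset\{|\varphi_1\cdots\varphi_r|\le(r+2)\varepsilon\},$$

so (6) gives $|Z|\le C\Lambda^{-s}(\log\Lambda)^{3s+A}$. Moreover, $\deg P\le Cc_1\Lambda/\log\Lambda$ and $\|P\|_\infty\le e^{C(\log\Lambda)^3}$, with $C$ independent of $c_1$ in these two bounds. For small $c_1$, the second term of (5) is at most $\delta^{1/4}$. $\square$

The constants in (a) do not depend on the angles of $E$ or on the distances between its edges. The improvement is also local: it persists when only a part of the image is binary.

**Proposition 2** *Assume (A1). Let $0\le u^\dagger\le1$, and suppose that $u^\dagger=\chi_E$ on a ball $B(x_0,2\rho)\subset\Omega$, with $E$ semialgebraic. If $0\le u\le1$ and $\|K(u-u^\dagger)\|\le\delta$, then*

$$\int_{B(x_0,\rho)}|u-u^\dagger|\le C\exp\big(-c\sqrt{\Lambda/\log\Lambda}\big).$$

*Proof:* Take $P$ as in (7). Let $\zeta(x)$ be the probability that a binomial variable with $M$ trials and success probability $|x-x_0|^2/d$ is at most $2\rho^2M/d$. This is a polynomial of degree at most $2M$, with values in $[0,1]$ on $\Omega$. Markov's inequality gives $\zeta\ge1/2$ on $B(x_0,\rho)$. Hoeffding's inequality gives $\zeta\le e^{-cM}$ on $\Omega\setminus B(x_0,2\rho)$. We can thus choose $M\le CJ^2$ so that $|\zeta P|\le e^{-J}$ on the latter set.

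Inequality (4) holds for $v=u^\dagger-u$ on $B(x_0,2\rho)$. Multiply it by $\zeta g$, integrate, and apply Lemma 1 to $\zeta P$. This gives

$$\int_{B(x_0,\rho)}|v|\le Ce^{-cJ}+e^{CJ^2\log J}\delta^{1/2}\qquad(J\ge2).$$

Take $J=\lfloor c_1\sqrt{\Lambda/\log\Lambda}\rfloor$ with $c_1$ small. $\square$

## 3 Optimality Analysis

In this section we assume (A2). By the Cauchy–Schwarz inequality in the frequency domain, $K^*w$ extends holomorphically, with

$$|K^*w(z)|\le C\|w\|\qquad(z\in\mathbb C^d,\ |\operatorname{Im}z|<b).\tag{8}$$

In Sections 3.1–3.3, $d=2$ and $E$ is *polygonal*, that is, the intersection of $\Omega$ with a finite union of closed non-degenerate triangles. Its boundary in $\Omega$ consists of finitely many edges, which meet only at their endpoints, and $\sigma$ changes sign across each edge.

A *vertex* is a point of $\Omega$ at which two non-collinear edges meet. A *corner* is a vertex from which some edge leaves while no edge leaves in the opposite direction. A square has corners, whereas a checkerboard has vertices but no corners.

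The argument has three steps:

1. the error is large if an image of smaller total variation fits the data;
2. if no such image exists, duality gives an analytic function that is large near a vertex;
3. the constraints limit how large such a function can be.

### 3.1 The Dual Problem

Call $u\in BV(\Omega)$ *feasible* if $l\le u\le h$, and define

$$\gamma=\mathrm{Per}(E)-\inf\{\mathrm{TV}(u):\ u\text{ feasible},\ \|K(u-\chi_E)\|\le\delta\}\ \ge0 .$$

**Lemma 2** *There are data $f$ with $\|f-K\chi_E\|\le\delta$ such that, for every $\beta>0$, every solution $u$ of (1) satisfies $\|u-\chi_E\|_1\ge c\gamma^2$. The same holds after clipping $u$ to $[0,1]$. For exact bounds, also $\omega_E(\delta)\ge c\gamma^2$.*

*Proof:* We first show that every $u\in BV(\Omega)$ satisfies

$$\mathrm{TV}(u)\ge\mathrm{Per}(E)-C\|u-\chi_E\|_1^{1/2}.\tag{9}$$

For small $t>0$, shorten each edge by $C_1t$ at both ends, obtaining segments $I_j$ with outer normals $\nu_j$. If $C_1$ is large enough, their closed $t$-neighborhoods are disjoint, lie in $\Omega$ and meet no other edge. The field $z=\sum_j\nu_j(1-\operatorname{dist}(\cdot,I_j)/t)_+$ satisfies $|z|\le1$ and $|\operatorname{div}z|\le1/t$. Hence

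$$\mathrm{TV}(u)\ge\int u\operatorname{div}z\ge\mathrm{Per}(E)-Ct-\|u-\chi_E\|_1/t .$$

Taking $t=\|u-\chi_E\|_1^{1/2}$ proves (9) when this number is small. Otherwise (9) holds after enlarging $C$.

We may assume $\gamma>0$. Choose a feasible $\tilde u$ with $\|K(\tilde u-\chi_E)\|\le\delta$ and $\mathrm{TV}(\tilde u)\le\mathrm{Per}(E)-\gamma/2$, and set $f=K\tilde u$. For any $\beta>0$, a solution $u$ of (1) has $\mathrm{TV}(u)\le\mathrm{TV}(\tilde u)$. Clipping does not increase TV. Now apply (9) to $u$, to its clipping and to $\tilde u$. $\square$

**Lemma 3** *There is $P=K^*w$ with $\|w\|\le\mathrm{Per}(E)/\delta$ such that every feasible $u$ satisfies*

$$\int_\Omega P\,(u-\chi_E)\le\mathrm{TV}(u)-\mathrm{Per}(E)+\gamma.\tag{10}$$

*Proof:* For $y\in L^2(W)$, let $V(y)$ be the infimum of $\mathrm{TV}(u)$ over feasible $u$ with $\|K(u-\chi_E)-y\|\le\delta$. The function $V$ is convex, and $0\le V\le\mathrm{Per}(E)$ on the ball $\|y\|\le\delta$. It therefore has a subgradient $w$ at $0$, and $\|w\|\le\mathrm{Per}(E)/\delta$. With $y=K(u-\chi_E)$ we obtain $\mathrm{TV}(u)\ge V(y)\ge V(0)+\langle w,y\rangle$, which is (10). $\square$

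At a vertex, two consecutive edges enclose an angle $\theta<\pi$. Let $T_\varepsilon$ be the isosceles triangle with legs of small length $\varepsilon$ along these edges. Exchanging the values $0$ and $1$ on $T_\varepsilon$ lowers the perimeter by $a\varepsilon$, where $a=2-2\sin(\theta/2)>0$. By (10), $|\int_{T_\varepsilon}P|\ge a\varepsilon-\gamma$. Since $|T_\varepsilon|\le\varepsilon^2/2$,

$$\gamma\le a\varepsilon/2\quad\Longrightarrow\quad\sup_{T_\varepsilon}|P|\ge a/\varepsilon.\tag{11}$$

### 3.2 Corners under Exact Bounds

Suppose that $E$ has a corner. Choose orthonormal coordinates centered there, so that an edge leaves along the positive $x_1$-axis and none along the negative one. For small $\kappa,\rho\in(0,1)$, the function $\sigma$ takes a constant value $\tau(e)$ on each wedge

$$S_e=\{y:\ 0<e_2y_2\le2\kappa e_1y_1\le4\kappa\rho\}\subset\Omega,\qquad e\in\{\pm1\}^2.$$

We have $\tau(1,1)=-\tau(1,-1)$ and $\tau(-1,1)=\tau(-1,-1)$. Thus $\prod_e\tau(e)=-1$. We also take $\rho<b/8$.

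No monomial has this sign pattern. Consequently, no monomial can dominate the Taylor series of a function with this pattern, at any scale. The next lemma turns this fact into growth. The dominance test is familiar as "lopsidedness" in the theory of amoebas [14].

**Lemma 4** *Let $G=\sum_\alpha c_\alpha x^\alpha$ be a non-zero real power series converging absolutely at $(\rho,\rho)$, and put*

$$\Phi(t)=\log\sum_\alpha|c_\alpha|\exp(\alpha\cdot t).$$

*Let $0<\eta<\kappa\rho$ and $X_\eta=\{x:\ \eta\le x_2\le\kappa x_1\le\kappa\rho\}$. Suppose that*

$$\tau(e)\,G(e_1x_1,e_2x_2)\ge-\tfrac13\exp\Phi(\log x)\qquad(x\in X_\eta,\ e\in\{\pm1\}^2),\tag{12}$$

*where the logarithm is taken componentwise. Then, with $R=\frac14\log(\kappa\rho/\eta)$, there are $t,t'\in\log X_\eta$ such that*

$$|t-t'|=R,\qquad\Phi(t')-\Phi(t)\ge R^2/24 .$$

*Proof:* At a point $t\in\log X_\eta$, consider the probability weights $\pi_\alpha=|c_\alpha|\exp(\alpha\cdot t-\Phi(t))$. Suppose that some $\pi_\alpha>2/3$. Then each of the four values of $G$ in (12) has modulus greater than $\frac13\exp\Phi(t)$ and has the sign of $c_\alpha e_1^{\alpha_1}e_2^{\alpha_2}$. By (12), these signs equal $\tau(e)$. Their product is $+1$, a contradiction.

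Hence all $\pi_\alpha\le2/3$. The Hessian of $\Phi$ is the covariance matrix of $\alpha$ under $\pi$. So, in the interior of $\log X_\eta$,

$$\Delta\Phi=\frac12\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\|\alpha-\alpha'\|_{\ell^2}^2\ge\frac12\Big(1-\sum_\alpha\pi_\alpha^2\Big)\ge\frac16 .$$

The set $\log X_\eta$ is a right isosceles triangle with legs $4R$. Its interior contains a closed disc of radius $R$, whose center we now call $t$. The function $\Phi-|\cdot-t|^2/24$ is subharmonic on this disc, and the maximum principle provides $t'$ on its boundary. $\square$

**Theorem 2** *Assume (A2), let $E$ be a planar polygonal set with a corner, and let the bounds be exact. Then $\omega_E(\delta)\ge ce^{-40\sqrt\Lambda}$. Moreover, there are data with $\|f-K\chi_E\|\le\delta$ such that, for every $\beta>0$, every solution of (1) satisfies*

$$\|u-\chi_E\|_1\ge c\exp\big(-40\sqrt{\log(1/\delta)}\big).$$

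*Proof:* Let $\varepsilon=e^{-20\sqrt\Lambda}$. By Lemma 2, it suffices to show that $\gamma>a\varepsilon/2$. Suppose not. With $P$ from Lemma 3, define

$$G(x)=\int_1^2\!\!\int_1^2P(y_1x_1,y_2x_2)\,dy_1\,dy_2 .$$

The coefficient of $x^\alpha$ in $G$ is that of $P$ multiplied by a number in $[1,2^{|\alpha|}]$. By (8) and Cauchy's estimates on the bidisc of radius $4\rho$, we have $\Phi(\log x)\le\Lambda+C$ for $0<x_1,x_2\le\rho$. By (11),

$$\exp\Phi(\log x)\ge\sup_{T_\varepsilon}|P|\ge a/\varepsilon\ge1\qquad(\varepsilon\le x_1,x_2\le\rho).$$

Let $M\ge1$ and $x\in X_{M\varepsilon}$. The value $G(e_1x_1,e_2x_2)$ is the mean of $P$ over a rectangle in $S_e$ with sides $x_1$ and $x_2$. Exchanging $0$ and $1$ on this rectangle increases the perimeter by at most $2(x_1+x_2)$. So (10) gives

$$\tau(e)G(e_1x_1,e_2x_2)\ge-\frac{2(x_1+x_2)+\gamma}{x_1x_2}\ge-\frac1\varepsilon\Big(\frac4M+\frac a{2M^2}\Big).$$

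Fix $M$, depending only on $a$, so that the right side is at least $-a/(3\varepsilon)$. Then (12) holds with $\eta=M\varepsilon$. Since $0\le\Phi\le\Lambda+C$ on $\log X_\eta$, Lemma 4 yields

$$\big(20\sqrt\Lambda+\log(\kappa\rho/M)\big)^2\le384(\Lambda+C).$$

This is false for large $\Lambda$. $\square$

If a polygonal set has no corner, its boundary in $\Omega$ is a union of complete chords. Then $\pm\sigma$ agrees almost everywhere with the sign of the product of the affine functions defining these chords, and the case $r=1$ of Theorem 1(a) applies under (A1). This proves the dichotomy stated in Section 1.2.

### 3.3 Dropping or Loosening a Bound

The next result includes the unconstrained and the non-negatively constrained models.

**Theorem 3** *Assume (A2), let $E$ be a planar polygonal set with a vertex, and let $(l,h)\ne(0,1)$. There are data with $\|f-K\chi_E\|\le\delta$ such that, for every $\beta>0$, every solution of (1) satisfies*

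$$\|u-\chi_E\|_1\ge c\,(\log(1/\delta))^{-4}.$$

*The same holds after clipping $u$ to $[0,1]$.*

*Proof:* The number $\gamma$ is unchanged if $E$ is replaced by its complement and $(l,h)$ by $(1-h,1-l)$. So we may assume $h>1$. Let $N=\lceil2\Lambda\rceil$ and $\varepsilon=\eta N^{-2}$, where $\eta\in(0,1)$ will be fixed below. The constants $C$ in this proof do not depend on $\eta$. By Lemma 2, it suffices to refute $\gamma\le a\varepsilon/2$. Assume this inequality.

Choose affine coordinates centered at the vertex such that $(0,1)^2\subset E$ and (8) applies on the bidisc $|z_1|,|z_2|\le2$. With $P$ from Lemma 3, put

$$G(z)=\int_0^{z_1}\!\!\int_0^{z_2}P .$$

For $x\in[0,1]^2$ and $U=(0,x_1)\times(0,x_2)$, both functions $\chi_E\pm\min(1,h-1)\chi_U$ are feasible. Hence (10) gives the two-sided bound

$$|G(x)|\le C(\gamma+x_1+x_2).$$

Let $G_N$ be the Taylor polynomial of $G$ of degree $N$ in each variable. On the unit bidisc, $|G-G_N|\le C2^{-N}/\delta\le N^{-2}$. Therefore

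$$|G_N(x)|\le CN^{-2}(1+N^2x_1)(1+N^2x_2)\qquad(x\in[0,1]^2).\tag{13}$$

We use the following fact. If a complex polynomial $p$ of degree at most $N$ satisfies $|p(t)|\le1+N^2t$ on $[0,1]$, then $|p(z)|\le C$ for complex $|z|\le N^{-2}$. Indeed, the polynomial $(p(t)-p(0))/t$ is bounded by $3N^2$ on $[N^{-2},1]$. By Bernstein's bound on the growth of a polynomial off an interval, it is at most $3N^2(1+C/N)^N$ in modulus within distance $2N^{-2}$ of the left endpoint. The fact follows.

Applying it to (13) in each variable in turn gives $|G|\le CN^{-2}$ for $|z_1|,|z_2|\le N^{-2}$. By Cauchy's estimates,

$$|P|=|\partial_1\partial_2G|\le CN^2\qquad(|x_1|,|x_2|\le N^{-2}/2).$$

For small $\eta$, this region contains $T_\varepsilon$, and (11) gives $a/\eta\le C$. This fails for a sufficiently small fixed $\eta$. $\square$

### 3.4 Arbitrary Reconstruction Methods

We return to general $d\ge2$ and use the standard two-point argument with an oscillating boundary.

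**Theorem 4** *Assume (A2). Let $s'>s\ge1$, $r\ge1$, and let $A$ be sufficiently large in terms of $s$ and $d$. For every map from data to images, there are $E\in\mathcal E_s(r,A)$ and $f$ with $\|f-K\chi_E\|\le\delta$ for which the $L^1$ error is at least $c\Lambda^{-s'}$.*

*Proof:* Put $\vartheta=s'/s>1$. For small $\lambda>0$, the Gevrey norm

$$[F]=\sum_{j\ge0}\lambda^j\|F^{(j)}\|_{L^\infty(0,1)}/j!^{\vartheta}$$

is finite for some non-zero real $\zeta\in C_c^\infty(0,1)$. This norm is submultiplicative by Leibniz's rule. For $F\in C_c^\infty(0,1)$, repeated integration by parts gives $|\hat F(\xi)|\le C[F]\exp(-c|\xi|^{1/\vartheta})$.

For large $M$, define

$$\psi(t)=c_1M^{-s}\zeta(t)\sin Mt,\qquad E_\pm=\{x_d<\tfrac12\pm\psi(x_1)\},$$

with $c_1$ fixed so that $\|\psi\|_{C^s}\le1/4$. Both sets belong to $\mathcal E_s(r,A)$: take for $\varphi_1$ a fixed multiple of $\frac12\pm\psi(x_1)-x_d$, and $\varphi_i=1$ for $i>1$. The difference $v=\chi_{E_+}-\chi_{E_-}$ satisfies $\|v\|_1\ge cM^{-s}$.

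Let $\|w\|\le1$, and expand $K^*w$ in powers of $x_d-\frac12$. By (8) and Cauchy's estimates,

$$\langle w,Kv\rangle=\sum_{j\text{ odd}}\int_0^1H_j(t)\,\psi(t)^j\,dt,\qquad[H_j]\le C^j,$$

provided that $\lambda$ was chosen small enough. For odd $j$, $\sin^jMt$ is a combination of functions $e^{i\nu Mt}$ with $\nu$ odd, and the moduli of its coefficients sum to $1$. Hence

$$\|Kv\|\le\sum_{j\text{ odd}}(CM^{-s})^j\exp(-cM^{1/\vartheta})\le\delta$$

for $M=(C_2\Lambda)^\vartheta$ with $C_2$ large. The data $f=K\chi_{E_+}$ are then admissible for both sets. For one of them, the error is at least $\|v\|_1/2\ge c\Lambda^{-s'}$. $\square$

## 4 Discrete Problems

### 4.1 Pixel Images

Let $k$ be a fixed Gaussian, and let $\Omega_n$ be the set of centers of the $n^d$ pixels of $\Omega$. In this subsection, integrals and the norms $\|\cdot\|$ and $\|\cdot\|_1$ refer to the uniform probability measure on $\Omega_n$, and constants are independent of $n$. Define

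$$K_nv(y)=n^{-d}\sum_{x\in\Omega_n}k(y-x)v(x),\qquad\Gamma_n(E)=\max_{\sigma v\ge0,\ v\ne0}\frac{\|v\|_1}{\|K_nv\|}.$$

The matrix $K_n$ is positive definite, so $\Gamma_n(E)$ is finite. Every pixel image with $0\le u\le1$ satisfies

$$\|u-\chi_E\|_1\le\Gamma_n(E)\,\|K_n(u-\chi_E)\|.$$

Without the sign restriction, the maximum is at least $e^{cn\log n}$ for large $n$. To see this, take for $v$ the difference stencil of order $n-1$ along one row, and use $|\partial_1^{n-1}k|\le C^n\sqrt{n!}$.

**Theorem 5** *Let $k$ be a fixed Gaussian and $n$ sufficiently large. If $E$ is generated by $r$ polynomials of degree at most $D$, then $\Gamma_n(E)\le e^{C(\log n)^2}$, where $C$ depends only on $k,d,r,D$. If $E$ is a planar polygonal set with a corner, then also $\Gamma_n(E)\ge e^{c(\log n)^2}$.*

*Proof:* For each generator $\varphi_i$, we seek a polynomial of degree at most $D$ that is at least $1$ at the pixels where $\varphi_i>0$ and at most $-1$ at the other pixels. Subtracting a small constant from $\varphi_i$ and rescaling shows that this linear system is feasible. It has a bounded number of unknowns, and its entries are bounded rationals with denominator $(2n)^D$. By Cramer's rule on a minimal face, it has a solution with coefficients at most $n^C$ in modulus.

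After normalization, we obtain generators $q_i$ of the same pixel image with $\sup_\Omega|q_i|\le1$ and $|q_i|\ge n^{-C}$ on $\Omega_n$. Apply Proposition 1 to them, with $J$ a large multiple of $\log n$ and $m=8r^2J$. This gives $P$ with

$$\sigma P\ge1\text{ on }\Omega_n,\qquad\deg P\le C\log n,\qquad\sup_\Omega|P|\le e^{C(\log n)^2}.$$

Next, (3) holds with $B$ replaced by $\Omega_n$ when $\deg T<m$ and $\log n\le m\le n$. Indeed, interpolate at $m$ equally spaced pixel coordinates per axis, with spacing at least $1/(2m)$. The $j$th one-dimensional Lagrange polynomial has coefficient sum at most $(4m)^{m-1}/(j!\,(m-1-j)!)\le C^m$. Moreover, $\max_{\Omega_n}|T|\le n^{d/2}\|T\|\le C^m\|T\|$.

Thus the proof of Lemma 1 applies on $\Omega_n$ with $\delta=e^{-C_1(\log n)^2}$, for any fixed $C_1>0$ and large $n$. If $\sigma v\ge0$, $\|v\|_1=1$ and $\|K_nv\|\le\delta$, it gives

$$\min g\le\int Pgv\le e^{C(\log n)^2}\delta^{1/2},$$

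with $C$ independent of $C_1$. This is impossible for large $C_1$, which proves the upper bound.

For the lower bound, apply the minimax theorem to $\langle w,K_nv\rangle$ on the unit ball and the simplex $\{\sigma v\ge0,\ \|v\|_1=1\}$. It gives $w$ with $\|w\|\le\Gamma_n$ such that the entire function

$$G(z)=n^{-2}\sum_{y\in\Omega_n}k(y-z)w(y)$$

satisfies $\sigma G\ge1$ on $\Omega_n$. Use the coordinates and the function $\Phi$ of Section 3.2. Cauchy's estimates, and the presence of a pixel center within $1/n$ of the corner, give

$$0\le\Phi(\log x)\le L:=\log(C\Gamma_n)\qquad(1/n\le x_1,x_2\le3\rho).$$

We may assume $L\le\sqrt n/4$, since otherwise the claim holds.

Let $\eta=n^{-1/2}$, $x\in X_\eta$ and $t=\log x$. A pixel center $y$ nearest to $(e_1x_1,e_2x_2)$ is within $1/n$ of that point, and lies in $S_e$ for large $n$. Termwise comparison and the convexity of $\Phi$ give

$$|G(y)-G(e_1x_1,e_2x_2)|\le e^{\Phi(t+(\eta,\eta))}-e^{\Phi(t)}\le(e^{\eta L}-1)e^{\Phi(t)}\le\tfrac13e^{\Phi(t)}.$$

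So (12) holds, and Lemma 4 yields $L\ge c(\log n)^2$. $\square$

Consider now the finite-difference version of (1) with exact bounds, which is the deblurring model of [10] without its optional quadratic term. The discrete TV of $\chi_E$ is at most polynomial in $n$, and the largest pixel error is at most $n^d\|u-\chi_E\|_1$. By Theorem 5, rounding its solution therefore recovers *every pixel* of a semialgebraic shape once $\delta,\beta\le e^{-C(\log n)^2}$.

### 4.2 Finitely Many Moments

The same tools give the rate in the multivariate Markov moment problem for sets that finitely many moments do not determine. Let $\Delta_N(E)$ be the supremum of $\|u-\chi_E\|_1$ over all functions $0\le u\le1$ on $\Omega$ whose moments of degree at most $N$ agree with those of $\chi_E$.

**Theorem 6** *If $E$ is semialgebraic, then $\Delta_N(E)\le Ce^{-cN}$. If $E$ is a planar polygonal set with a corner, then also $\Delta_N(E)\ge ce^{-192N}$. The constants are independent of $N$.*

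*Proof:* For the upper bound, integrate (4), with $P$ from (7) and $J=\lfloor c_1N\rfloor$ for small $c_1$. The term $\int Pv$ vanishes.

For the lower bound, the minimax theorem on the weak-$*$ compact set $\{0\le u\le1\}$ gives

$$\Delta_N(E)=\inf_{\deg P\le N}\int_\Omega(1-\sigma P)_+ .$$

Suppose that $\Delta_N(E)<\eta^2$ with $0<\eta<\kappa\rho$, and choose $P$ for which this integral is less than $\eta^2$. Then $\sigma P$ has positive mean over every rectangle in $\Omega$ of area at least $\eta^2$. Hence the averaged polynomial $G$ from the proof of Theorem 2 is non-zero and satisfies (12). Its function $\Phi$ is $N$-Lipschitz, so Lemma 4 gives $R^2/24\le NR$. This means $\eta\ge\kappa\rho\,e^{-96N}$, and the claim follows. $\square$

## 5 Conclusion

We have shown that bilateral constraints change the order of stability of TV deblurring for binary images. Under (A1) and (A2), a planar polygon with a corner is restored with worst-case error $\exp(-\Theta(\sqrt{\log(1/\delta)}))$ when both bounds are exact, and at best logarithmically otherwise. The upper estimate holds for all semialgebraic shapes in any dimension. The same model attains the optimal exponent on every class $\mathcal E_s(r,A)$ with $A$ large, without knowing $s$.

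These results are asymptotic and do not predict the gain at a given signal-to-noise ratio. Theorems 2 and 3 concern the convex model (1) with continuum isotropic TV, so they do not restrict methods that assume a polygonal image. The best constant in the exponent of Theorem 2 and the exact power in Theorem 3 remain open.
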